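# Near-Optimal Argument Stability of First-Order Minimax Learners with Weakly-Convex-Weakly-Concave Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The high probability bound of Li and Liu (2022) on the primal-dual risk of an argument-stable algorithm requires only the *population* objective to be strongly-convex-strongly-concave. A fast rate also needs stability of order $1/n$, which they establish when *every individual loss* has this curvature. We show that no efficient first-order algorithm can bridge the two assumptions. Let the losses be Lipschitz, smooth and $\rho$-weakly-convex-weakly-concave in dimension $d$, let the population curvature be $\mu$, and put $\sigma=\rho/\mu>0$. Among algorithms that make polynomially many value and gradient queries and attain risk of order $1/m$ from $n\ge m$ examples, the best stability over all neighboring datasets is

$$\frac1n\min\Big\{m^{\frac{\sigma}{4+2\sigma}},\ d^{\frac{\sigma}{2+2\sigma}}\Big\}.$$

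The upper bound holds up to factors polynomial in $\log n$ and the condition number. The lower bound holds for large $m$ and $d$, up to an arbitrarily small loss in the exponents, once the condition number exceeds a constant depending on that loss and on $\sigma$. In this sense, for $d\ge n$, the best rate that argument stability can certify for such algorithms is no faster than $n^{-(4+2\sigma)/(4+3\sigma)}$, although the problem is learnable at rate $\tilde{\mathcal O}(1/n)$.

## 1 Introduction

Algorithmic stability is a principal source of dimension-free guarantees in minimax learning. Suppose the losses are $L$-Lipschitz, $\beta$-smooth and bounded by $M$, and the population objective is $\mu$-strongly-convex-strongly-concave ($\mu$-SC-SC). Theorem 1(c) of Li and Liu (2022) states that the output of an $\epsilon$-argument-stable algorithm satisfies, with probability $1-\delta$,

$$\triangle^s\le \triangle^s_S+\mathbb E\triangle_S^s+C\Big(\frac{L^2}{\mu n}+\frac Mn+\Big(1+\frac\beta\mu\Big)L\epsilon\log n\Big)\log\frac1\delta. \tag{1}$$

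Here $\triangle^s$ and $\triangle_S^s$ are the population and empirical primal-dual gaps. The inequality places no convexity condition on individual losses. However, all six applications in that paper assume that each loss is SC-SC, in order to obtain $\epsilon=\tilde{\mathcal O}(1/n)$.

One might hope to remove this assumption with a better algorithm. Population curvature suffices for learning at rate $\tilde{\mathcal O}(1/n)$ (Yan et al., 2020). It also makes the target stable: between two distributions with SC-SC objectives, the saddle point moves by $\mathcal O(L/\mu)$ times their total variation distance.

We show that the obstacle is the number of gradient queries, and we determine its size. Our contributions are the following.

1. We prove a lower bound on the argument stability of every accurate algorithm, randomized or not, that accesses the losses through values and gradients. For any fixed amount of weak convexity and a sufficiently large constant condition number, polynomially many queries force a polynomial loss in high dimension. This holds even if accuracy is required only when every loss is SC-SC.

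2. We give clipped versions of minibatch stochastic gradient descent ascent (SGDA) whose stability exponents match the lower bound in both accuracy and dimension.

3. We deduce a limit on bounds of the form (1). Under the hypotheses of (1), with $d\ge n$ and a sufficiently large constant condition number, even $\exp(n^c)$ queries do not let it certify the rate $\tilde{\mathcal O}(1/n)$, for some $c>0$.

## 2 Related Work

**Stability and generalization.** Uniform stability was introduced by Bousquet and Elisseeff (2002). Its high probability theory was sharpened by Bousquet et al. (2020) and Klochkov and Zhivotovskiy (2021), and Nguyen-Cung and Nguyen (2026) removed the remaining $\log n$ from the underlying moment inequality. Minimax versions appear in J. Zhang et al. (2021), Farnia and Ozdaglar (2021), Lei et al. (2021), Li and Liu (2022) and Ozdaglar et al. (2022). These results convert a given $\epsilon$ into a risk bound. We ask which values of $\epsilon$ are attainable.

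**Lower bounds on stability.** Bassily et al. (2020) and Y. Zhang et al. (2022) prove lower bounds for particular gradient methods. Chen et al. (2018) and Bassily et al. (2023) give general trade-offs between stability and empirical accuracy for convex problems. Chakraborty et al. (2026) bound the stability of any estimator by coupling samples from two distributions. We use such a coupling too, but alone it yields only $\epsilon\gtrsim L/(\mu n)$ here, because the saddle point is Lipschitz in total variation. Linder et al. (2025) prove query lower bounds for privately evaluating an arbitrary black-box function of a dataset. Our hard instances must instead be smooth losses with prescribed curvature.

**Techniques.** Our lower bound uses a bilinear chain, as in complexity lower bounds for saddle problems (J. Zhang et al., 2022). Hiding a random set of coordinates behind a slowly varying cutoff comes from the symmetry gap method (Feige et al., 2011; Vondrák, 2013). The new step is to let the hidden sets grow geometrically along the chain, at the fastest rate that weak convexity permits.

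Our algorithms combine subsampling and averaging (Nissim et al., 2007; Soloff et al., 2024), clipping to shrinking balls (Biswas et al., 2020) and Gaussian perturbation (Mou et al., 2018). As in Hardt et al. (2016), the analysis tracks the time at which the replaced example is read.

## 3 Preliminaries

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be compact convex sets, and write $w=(x,y)\in\mathcal W=\mathcal X\times\mathcal Y$. Norms are Euclidean for vectors and spectral for matrices. We identify an example with its loss $f$ and put $G_f=(\nabla_xf,-\nabla_yf)$.

**Assumption 1** (Lipschitz continuity). *On $\mathcal W$, $\|\nabla_xf\|\le L$ and $\|\nabla_yf\|\le L$.*

**Assumption 2** (Smoothness). *The map $G_f$ is $\beta$-Lipschitz on $\mathcal W$.*

**Assumption 3** (Weak convexity-concavity). *The function $f+\frac\rho2(\|x\|^2-\|y\|^2)$ is convex-concave on $\mathcal W$.*

Let $\mathcal F$ be the class of losses satisfying these assumptions. Fix $\mu>0$, and put $\sigma=\rho/\mu$ and $\kappa=\beta/\mu\ge1$. A distribution $\mathbb P$ on $\mathcal F$ is *admissible* if $F=\mathbb E_{f\sim\mathbb P}f$ is $\mu$-SC-SC. Its strong primal-dual population risk is

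$$\triangle^s(x,y)=\max_{y'\in\mathcal Y}F(x,y')-\min_{x'\in\mathcal X}F(x',y).$$

This function is convex. If $w^*$ is the saddle point of $F$, then $\triangle^s(w)\ge\frac\mu2\|w-w^*\|^2$.

**Definition 1** (First-order algorithms). *A $T$-query algorithm knows $\mathcal W$ and all parameters, and may use a random seed. On $S=(f_1,\dots,f_n)$, it adaptively submits at most $T$ pairs $(i,w)\in[n]\times\mathcal W$ and receives $f_i(w)$ and $\nabla f_i(w)$. It then outputs $A(S)\in\mathcal W$. Its computation is otherwise unrestricted.*

**Definition 2** (Accuracy and stability).

1. *$A$ is $\alpha$-accurate on $\mathbb P$ if $\triangle^s(A(S))\le\alpha$ with probability at least $7/8$ over $S\sim\mathbb P^n$ and the seed.*
2. *$A$ is $\epsilon$-argument-stable on $\mathcal Z\subseteq\mathcal F$ if $\mathbb E\|A(S)-A(S')\|\le\epsilon$ for all $S,S'\in\mathcal Z^n$ differing in one example. The expectation is over a shared seed.*

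For deterministic algorithms, the second notion is that of Li and Liu up to a factor $\sqrt2$. Throughout, $\tilde{\mathcal O}$ hides factors polynomial in $\kappa$ and $\log(n/\delta)$, and

$$\Psi(m,d)=\min\Big\{m^{\frac{\sigma}{4+2\sigma}},\ d^{\frac{\sigma}{2+2\sigma}}\Big\}.$$

## 4 Main Results

**Theorem 1** (Lower bound). *For every $\sigma>0$ and $\eta\in(0,1)$ there are constants $\kappa_0,m_0$ with the following property. Let $\kappa\ge\kappa_0$, $m,d\ge m_0$, $n\ge1$ and $3\le T\le e^{\Psi(m,d)}$. There exist boxes $\mathcal X,\mathcal Y\subset\mathbb R^d$, a finite set $\mathcal Z\subset\mathcal F$, and a finite family $\mathcal P$ of distributions on $\mathcal Z$, each supported on $\mu$-SC-SC losses, such that the following holds.*

*If a $T$-query algorithm is $\frac{L^2}{\mu m}$-accurate on every $\mathbb P\in\mathcal P$ and $\epsilon$-argument-stable on $\mathcal Z$, then*

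$$\epsilon\ge\frac{L}{\mu n}\cdot\frac{\Psi(m,d)^{1-\eta}}{\log T}.$$

**Theorem 2** (Upper bounds). *Let $\sigma\ge0$, $1\le m\le n$ and $\delta\in(0,1/8]$. For every $\mathcal W$ there are two algorithms, each satisfying*

$$\triangle^s(A(S))=\tilde{\mathcal O}\Big(\frac{L^2}{\mu m}\Big)$$

*with probability at least $1-\delta$ under every admissible distribution.*

*(a) The first is deterministic, makes at most $nm$ queries, and is argument-stable on $\mathcal F$ with $\epsilon=\tilde{\mathcal O}\big(\frac{L}{\mu n}m^{\frac{\sigma}{4+2\sigma}}\big)$.*

*(b) The second is randomized, makes at most $n^2m$ queries, and is argument-stable on $\mathcal F$ with $\epsilon=\tilde{\mathcal O}\big(\frac{L}{\mu n}d^{\frac{\sigma}{2+2\sigma}}\big)$.*

The proofs are given in Appendices A and B.

**Remark 1.** The constant $\kappa_0$ does not depend on $n,m,d$ or $T$. Thus, for algorithms with polynomially many queries, neither exponent in Theorem 2 can be lowered, even if the prefactor may depend arbitrarily on $\kappa$.

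**Remark 2.** The lower bound uses two *clean* problems, made of SC-SC losses, whose saddle points are well separated. We splice them into a weakly-convex-weakly-concave *hybrid* function. On one dataset, an algorithm cannot distinguish the hybrid from the first clean problem. After a few examples are replaced, it cannot distinguish the hybrid from the second. Accuracy on the clean problems therefore forces instability on the hybrid.

**Remark 3.** The hybrid losses can be placed in the support of the distributions. The clean losses in the proof have curvature strictly larger than $\mu$. Mixing each $\mathbb P\in\mathcal P$ with a sufficiently small multiple of the uniform distribution on $\mathcal Z$ therefore preserves admissibility. It changes risks and probabilities arbitrarily little, and the proof has slack in both. So the lower bound also holds for a family of admissible distributions with full support on $\mathcal Z$.

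## 5 Applications

Call $\alpha$ a *stable rate* of $A$ if $A$ is $\alpha$-accurate on every admissible distribution and $(\alpha/L)$-argument-stable on $\mathcal F$. The right side of (1) bounds the risk and contains the term $L\epsilon$. Hence any guarantee for this class derived from (1) is, up to a constant, a stable rate. The same would be true if the factors $\beta/\mu$ and $\log n$ were removed from (1).

**Corollary 1.** *Let $\sigma>0$ and $\Gamma=\min\{n^{\frac{\sigma}{4+3\sigma}},\,d^{\frac{\sigma}{2+2\sigma}}\}$.*

*(a) Let $\eta\in(0,1)$ and $\kappa\ge\kappa_0(\sigma,\eta)$. Let $n,d$ be sufficiently large in terms of $\sigma,\eta$, and let $3\le T\le e^\Gamma$. There are boxes $\mathcal X,\mathcal Y\subset\mathbb R^d$ on which every stable rate of every $T$-query algorithm is at least*

$$\frac{L^2}{\mu n}\cdot\frac{\Gamma^{1-\eta}}{\log T}.$$

*(b) On every domain, some algorithm with at most $n^3$ queries has stable rate $\tilde{\mathcal O}\big(\frac{L^2\Gamma}{\mu n}\big)$.*

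*Proof.* Take $m=n/\Gamma$. Then $n^{2/3}\le m\le n$ and $\Psi(m,d)=\Gamma$. A stable rate below the bound in (a) would be below $L^2/(\mu m)$, contradicting Theorem 1. Part (b) follows from Theorem 2 with this $m$ and $\delta=1/8$. $\square$

For $d\ge n$, we have $\Gamma/n=n^{-(4+2\sigma)/(4+3\sigma)}$. This equals $n^{-6/7}$ when $\rho=\mu$, and tends to $n^{-2/3}$ as $\rho/\mu$ grows. Taking $\eta=1/2$ in (a) shows that even $\exp(\Gamma^{1/4})$ queries leave a polynomial factor $\Gamma^{1/4}$ above the fast rate.

| Reference | Algorithm | Individual losses | Stability bound |
|---|---|---|---|
| Li and Liu | Empirical saddle point | SC-SC | $\mathcal O(1/n)$ |
| Hardt et al.; Farnia and Ozdaglar | SGD; SGDA | Smooth, bounded | $\mathcal O(m^{\kappa/(2+\kappa)}/n)$ |
| Theorem 2(a) | Clipped SGDA | $\mathcal F$ | $\tilde{\mathcal O}(m^{\sigma/(4+2\sigma)}/n)$ |
| Theorem 2(b) | Clipped noisy SGDA | $\mathcal F$ | $\tilde{\mathcal O}(d^{\sigma/(2+2\sigma)}/n)$ |
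| Theorem 1 | Any accurate $T$-query algorithm | $\mathcal F$, $\kappa\ge\kappa_0$ | $\ge\Psi(m,d)^{1-\eta}/(n\log T)$ |

Table 1: Stability bounds for Lipschitz losses, with $L=\mu=1$.

### 5.1 Descriptions of Table 1

The second row is the classical bound, stated for function values, for $m$ steps of size $c/t$. We evaluate it at $c=1/(2\mu)$, where the standard convergence analysis gives squared error $\tilde{\mathcal O}(1/m)$. Smoothness always permits $\sigma\le\kappa$, so the exponent in the third row is at most half the classical one. The last three rows concern risk of order $1/m$.

## 6 Conclusion

We determined the exponents of the trade-off between argument stability, accuracy and dimension for polynomial-query minimax learners, in the limit of a large constant condition number. In this model, the fast rates of Li and Liu cannot be extended to the full generality of their stability theorem.

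The lower bound concerns worst-case stability under oracle access. It does not cover on-average stability, or algorithms given a complete description of each loss. We leave open the optimal exponents for a fixed small condition number and for pure minimization.

## A Proof of Theorem 1

In both appendices we take $L=\mu=1$. The general case follows by replacing $f(w)$ with $\frac{L^2}{\mu}f(\mu w/L)$.

### A.1 A coupling function that serves two problems

**Lemma 1.** *For every $\xi\in(0,1/30]$ there are $\lambda\in(0,\xi]$ and a smooth function $\chi:\mathbb R^2\to[0,1]$, equal to $0$ for $\|u\|\le\lambda$ and to $1$ for $\|u\|\ge1/2$, such that*

$$\|u\|\,\|\nabla\chi(u)\|\le\xi,\qquad \|u\|^2\|\nabla^2\chi(u)\|\le\xi.$$

*Consequently, for every symmetric matrix $M$ and every $a>0$,*

$$\Big\|\nabla_u^2\Big[\chi(u/a)\,\tfrac12u^\top Mu\Big]-\chi(u/a)M\Big\|\le3\xi\|M\|. \tag{2}$$

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $\chi(u)=\psi(\log(2\|u\|)/\Lambda)$ and $\lambda=e^{-\Lambda}/2$. Both derivative expressions are $\mathcal O(1/\Lambda)$, so a large $\Lambda$ suffices. These bounds are invariant under dilation, and the product rule gives (2). $\square$

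Define

$$\phi(u)=\chi(u)u_1u_2,\qquad \nu=\lambda^2.$$

By (2), $\nabla^2\phi$ is within $3\xi$ of $\chi\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

The next lemma joins two shifted copies of $\phi$. Its constant $(\omega-1)/2$ determines the exponents in Theorem 1.

**Lemma 2.** *There is $p_0\in(0,\nu/4]$, depending only on $\xi$, with the following property. Let $0<p\le p'\le\min\{2p,p_0\}$, $\omega=p'/p$ and $D=\operatorname{diag}(p,p')$. There is a smooth function $\tilde\phi(u,v)$ on $\mathbb R^2\times\mathbb R^2$ that satisfies the following on $[-1,1]^4$.*

*(a) For either sign, $\tilde\phi(u,v)=\phi(u\pm Dv)$ whenever $\|v\mp u\|\le\nu$.*

*(b) In the variables $(u,\bar v)$, where $\bar v=D^{1/2}v$, the Hessian of $\tilde\phi$ has norm at most $3$. For $i=1,2$, its principal submatrix on $(u_i,\bar v_i)$ has norm at most $(\omega-1)/2+30\xi$.*

*Proof.* We first construct a smooth symmetric matrix $M(u)$ with

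$$pM(u)u=D\nabla\phi(u). \tag{3}$$

For $u\ne0$, put

$$c=\frac{(\omega-1)u_1u_2}{u_1^2+\omega u_2^2},\qquad c'=1+\frac{(\omega-1)u_1^2}{u_1^2+\omega u_2^2},\qquad M_0=\begin{pmatrix}-c&c'\\c'&\omega c\end{pmatrix}.$$

Direct multiplication gives $M_0u=(u_2,\omega u_1)$. Also $|c|\le(\omega-1)/2$ and $1\le c'\le\omega$, so $\|M_0\|\le3$.

Next let $e=u_1u_2\operatorname{diag}(1,\omega)\nabla\chi(u)$, which satisfies $\|e\|\le\xi\|u\|$, and put

$$M_1=\frac{eu^\top+ue^\top}{\|u\|^2}-\frac{\langle e,u\rangle}{\|u\|^4}uu^\top.$$

Then $M_1u=e$ and $\|M_1\|\le3\xi$. The matrix $M=\chi M_0+M_1$, with $M(0)=0$, vanishes for $\|u\|\le\lambda$ and is therefore smooth. It has norm at most $4$ and satisfies (3).

Define

$$Q_u(v)=\tfrac p2v^\top M(u)v,\qquad R_\pm(u,v)=\phi(u\pm Dv)-\phi(u)\mp\langle\nabla\phi(u),Dv\rangle.$$

Expanding $Q_u(v\mp u)$ and using (3) gives

$$\phi(u\pm Dv)=\phi(u)+Q_u(u)+Q_u(v)+R_\pm(u,v)-Q_u(v\mp u). \tag{4}$$

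Let $\zeta(v)=1-\chi(v/\lambda)$. This equals $1$ for $\|v\|\le\nu$ and $0$ for $\|v\|\ge\lambda/2$. Set

$$\tilde\phi(u,v)=\phi(u)+Q_u(u)+Q_u(v)+\sum_\pm\zeta(v\mp u)\big[R_\pm(u,v)-Q_u(v\mp u)\big].$$

*Part (a).* If $\|u\|\le\lambda/2$, both sides vanish, because $\|Dv\|\le\sqrt2p_0\le\lambda/2$. Otherwise, $\|v\mp u\|\le\nu$ implies $\|v\pm u\|\ge\lambda-\nu\ge\lambda/2$. One cutoff is then $1$ and the other is $0$, so (4) applies.

*Part (b).* Write $\mathcal O_\xi$ for bounds on $[-1,1]^4$ whose constants depend only on $\xi$, uniformly in $\omega\in[1,2]$. Taylor's formula gives

$$R_\pm=\int_0^1(1-t)(Dv)^\top\nabla^2\phi(u\pm tDv)(Dv)\,dt.$$

Thus the terms containing $R_\pm$ have derivatives of order at most two bounded by $\mathcal O_\xi(p^2)$. For the terms containing $Q_u$, the corresponding bound is $\mathcal O_\xi(p)$. Applying (2) in the variable $v$, we obtain

$$\nabla^2_{uu}\tilde\phi=\nabla^2\phi+\mathcal O_\xi(p),\qquad \nabla^2_{uv}\tilde\phi=\mathcal O_\xi(p),$$

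$$\nabla^2_{vv}\tilde\phi=p(\vartheta M+E)+\mathcal O_\xi(p^2),$$

where $\vartheta=1-\zeta(v-u)-\zeta(v+u)\in[-1,1]$ and $\|E\|\le24\xi$.

Passing to $\bar v$ multiplies each $v$-derivative by $D^{-1/2}$. The Hessian in $(u,\bar v)$ therefore differs from

$$\chi(u)\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \oplus\ \vartheta\chi(u)\begin{pmatrix}-c&c'/\sqrt\omega\\c'/\sqrt\omega&c\end{pmatrix}$$

by at most $27\xi+\mathcal O_\xi(\sqrt p)$ in norm. For small $p_0$, this error is at most $30\xi\le1$. The displayed matrix has norm at most $2$, and its principal submatrix on $(u_i,\bar v_i)$ has norm at most $|c|$. This proves (b). $\square$

### A.2 The hard instances

Fix $0<h\le\frac1{2(1+\sigma)}$, to be chosen later, and put

$$\xi=\frac{h^2}{30},\qquad q=1+2h(1+\sigma),\qquad \gamma=e^{-h(1+h)},\qquad \theta=\frac{h(1+h)}{\log(q-h^2)}.$$

Take $\phi,\nu,p_0$ from Section A.1, and set $\kappa_0=4/h$. For an integer $N$, define

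$$k_1=\lceil32\nu^{-2}\log(16TN)\rceil,\qquad k_{t+1}=\lfloor qk_t\rfloor,\qquad p_t=\frac{k_t}N\quad(t\ge1),$$

and let $r_t=h\gamma^t/\sqrt N$ for $t\ge0$.

Assume $2k_1\le p_0N$, and let $J$ be the last index with $p_J\le p_0$. Since $k_1\ge h^{-2}$, we have $q-h^2\le k_{t+1}/k_t\le q\le2$. Consequently,

$$2\le J\le N,\qquad p_J\ge p_0/2,\qquad (q-h^2)^{J-1}\le N.$$

For a constant $c_h>0$ depending only on $h$, this gives

$$r_\star:=r_J\sqrt{p_J}\ge c_hN^{-1/2-\theta}. \tag{5}$$

The variable $w$ has blocks $w_1,\dots,w_J\in\mathbb R^N$, constrained by $\|w_t\|_\infty\le r_t/\sqrt N$. Odd blocks form $x$ and even blocks form $y$. If $NJ\le d$, we embed both boxes in $\mathbb R^d$ by adding coordinates fixed at zero, on which the losses do not depend.

**Clean losses.** For $b\in\{\pm1\}^{J\times N}$, let $s_t=\langle b_t,w_t\rangle/\sqrt N$ and

$$H_b(w)=\frac{1+h}2\sum_{t=1}^J(-1)^{t-1}\|w_t\|^2+\frac1{2h}\sum_{t=1}^{J-1}(-1)^{t-1}r_t^2\,\phi\Big(\frac{s_t}{r_t},\frac{s_{t+1}}{r_t}\Big). \tag{6}$$

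Let $\mathbb P_b$ be uniform on the $N$ losses $H_b-\frac12b_{1,i}w_{1,i}$, $i\in[N]$. The family $\mathcal P$ consists of all these distributions.

**Hybrid losses.** Let $K=(K_1,\dots,K_J)$, where $K_t\subset[N]$ has size $k_t$. Write $b^+=b$, and obtain $b^-$ by reversing the signs of $b_t$ on $K_t$ for every $t$. Put

$$U_t=\frac1{\sqrt N}\sum_{i\notin K_t}b_{t,i}w_{t,i},\qquad V_t=\frac1{p_t\sqrt N}\sum_{i\in K_t}b_{t,i}w_{t,i}.$$

Then $|U_t|,|V_t|\le r_t$, and the value of $s_t$ for $b^\pm$ is $s_t^\pm=U_t\pm p_tV_t$.

Let $\tilde\phi_t$ be given by Lemma 2 for $(p,p')=(p_t,p_{t+1})$. Define $\tilde H_{b,K}$ by replacing the $t$-th occurrence of $\phi$ in (6) with

$$\tilde\phi_t\Big(\frac{(U_t,U_{t+1})}{r_t},\frac{(V_t,V_{t+1})}{r_t}\Big).$$

The hybrid losses are $\tilde H_{b,K}\pm\frac12w_{1,i}$. Let $\mathcal Z$ be the finite set of all clean and hybrid losses.

**Lemma 3.** *If $\kappa\ge\kappa_0$, then $\mathcal Z\subset\mathcal F$. Every clean loss is $(1+0.9h)$-SC-SC. The saddle point under $\mathbb P_b$ is $w^b$, where $w_t^b=r_tb_t/\sqrt N$.*

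*Proof.* The linear maps $w_t\mapsto s_t$ and $w_t\mapsto(U_t,\sqrt{p_t}V_t)$ have norm at most one. For the second map, this is because its two rows are orthogonal and have norm at most one. The factor $r_t^2$ in (6) cancels the rescaling in second derivatives. Hence the Hessian bounds of Section A.1 apply to each coupling term, before multiplication by $1/(2h)$.

Every coupling joins an odd block to an even block. The Hessians in $x$ and in $y$ are therefore block diagonal, and each block occurs in at most two couplings. Thus

$$(-1)^{t-1}\nabla^2_{w_t}H_b\succeq\Big(1+h-\frac{3\xi}h\Big)I=(1+0.9h)I,$$

$$(-1)^{t-1}\nabla^2_{w_t}\tilde H_{b,K}\succeq\Big(1+h-\frac1h\Big(\frac{q-1}2+h^2\Big)\Big)I=-\sigma I.$$

These inequalities give the curvature claims.

Couplings whose indices have the same parity act on disjoint blocks. Both full Hessians therefore have norm at most $1+h+3/h\le4/h$, which gives Assumption 2.

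Both $H_b$ and $\tilde H_{b,K}$ have zero gradient at the origin, and $\|w\|^2\le\sum_{t\ge1}r_t^2\le h/(2N)$ on $\mathcal W$. Since $N\ge k_1\ge32/h$, their gradients have norm at most $1/2$. Adding the linear term gives Assumption 1.

Finally, the population objective is $F=H_b-\frac{r_0}{2h}s_1$. Near $w^b$, every occurrence of $\phi$ equals the product of its arguments. Block $t$ of $G_F(w^b)$ is therefore

$$\frac{b_t}{\sqrt N}\Big[(1+h)r_t+\frac{r_{t+1}\mathbf 1_{t<J}-r_{t-1}}{2h}\Big].$$

The bracket is nonpositive because $\gamma^{-1}-\gamma\ge2h(1+h)$. Also $\langle b_t,w_t-w_t^b\rangle\le0$ on $\mathcal W$. Hence $\langle G_F(w^b),w-w^b\rangle\ge0$ for all $w\in\mathcal W$, so $w^b$ is the saddle point. $\square$

### A.3 Indistinguishability

Draw $b$, the sets $K_t$ and indices $I_1,\dots,I_n\in[N]$ uniformly and independently of each other and of the seed. For each sign, define

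$$S^\pm=\Big(H_{b^\pm}-\tfrac12b^\pm_{1,I_j}w_{1,I_j}\Big)_{j\le n},\qquad \tilde S^\pm=\Big(\tilde H_{b,K}-\tfrac12b^\pm_{1,I_j}w_{1,I_j}\Big)_{j\le n}.$$

Given $b^\pm$, the dataset $S^\pm$ is an i.i.d. sample from $\mathbb P_{b^\pm}$. The datasets $\tilde S^+$ and $\tilde S^-$ differ only at positions $j$ with $I_j\in K_1$.

**Lemma 4.** *For every $T$-query algorithm and either sign, $A(\tilde S^\pm)=A(S^\pm)$ with probability at least $7/8$ when the runs share their seed.*

*Proof.* Fix a sign. Call $w\in\mathcal W$ *balanced* if

$$|\pm V_t-s_t^\pm|\le\nu r_t/4\qquad\text{for all }t.$$

Since $|s_t^\pm-U_t|\le p_tr_t\le\nu r_t/4$, a balanced point satisfies $|V_t\mp U_t|\le\nu r_t/2$. The condition in Lemma 2(a) then holds strictly for every coupling. Thus $\tilde H_{b,K}$ and $H_{b^\pm}$ coincide on a neighborhood of $w$ in $\mathcal W$. The box has nonempty interior in the coordinates on which these functions depend, so their gradients also agree at $w$.

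The pattern $b^\pm$ is uniform and independent of $K$. Hence $K$ is independent of $b^\pm$ together with the entire run on $S^\pm$. Condition on these, and consider one query $w$ of that run.

The numbers $\sqrt N\,b^\pm_{t,i}w_{t,i}/r_t$ lie in $[-1,1]$. Their average over $[N]$ is $s_t^\pm/r_t$, and their average over $K_t$ is $\pm V_t/r_t$. For a uniform sample of $k$ such numbers without replacement, the sample mean deviates from the full mean by more than $a$ with probability at most $2e^{-ka^2/2}$ (Hoeffding, 1963). The probability that some query is unbalanced is therefore at most

$$2TJe^{-k_1\nu^2/32}\le1/8.$$

If all queries on $S^\pm$ are balanced, induction shows that the run on $\tilde S^\pm$ has the same queries, answers and output. $\square$

### A.4 Completion of the proof

Suppose for now that

$$2k_1\le p_0N,\qquad NJ\le d,\qquad mr_\star^2\ge8. \tag{7}$$

The last block alone gives $\|w^{b^+}-w^{b^-}\|\ge2r_\star$. By accuracy, for each sign,

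$$\|A(S^\pm)-w^{b^\pm}\|\le\sqrt{2/m}\le r_\star/2$$

with probability at least $7/8$. Together with Lemma 4, this shows that $\|A(\tilde S^+)-A(\tilde S^-)\|\ge r_\star$ with probability at least $1/2$.

The hybrid datasets differ in $nk_1/N$ positions on average. Replacing these examples one at a time and using stability gives

$$\frac{r_\star}2\le\mathbb E\|A(\tilde S^+)-A(\tilde S^-)\|\le\frac{\epsilon nk_1}N.$$

By (5), there is a constant $c_h'>0$ such that

$$\epsilon\ge\frac{c_h'N^{1/2-\theta}}{n\log(TN)}. \tag{8}$$

It remains to choose $h$ and $N$. Put

$$\theta_*=\frac1{2(1+\sigma)},\qquad N_*=\min\big\{m^{1/(1+2\theta_*)},\,d\big\},\qquad N=\lceil N_*^{1-\eta/2}\rceil.$$

Then $\Psi(m,d)=N_*^{1/2-\theta_*}$. Since $\theta\to\theta_*$ as $h\to0$, we can fix $h=h(\sigma,\eta)$ so that

$$(1-\tfrac\eta2)(1+2\theta)<1+2\theta_*,\qquad (1-\tfrac\eta2)(\tfrac12-\theta)>(1-\eta)(\tfrac12-\theta_*). \tag{9}$$

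Take $m_0$, and hence $N_*$, sufficiently large. The three conditions in (7) then hold:

- The first follows from $\log T\le\Psi(m,d)\le\sqrt{N_*}$ and $1-\eta/2>1/2$.
- The second follows from $J\le1+\log N/\log(q-h^2)$ and $N_*\le d$.
- The third follows from (5) and the first inequality in (9).

Finally, the second inequality in (9) is strict, so it absorbs $c_h'$ and $\log N$ in (8). We obtain $\epsilon\ge\Psi(m,d)^{1-\eta}/(n\log T)$. $\square$

## B Proof of Theorem 2

### B.1 The algorithms

Put

$$\Lambda=\log(en/\delta),\qquad \tau=\frac1{2\kappa^2\Lambda},\qquad n_\ell=\lceil e^{2\tau(\ell-1)}\rceil.$$

In this appendix, $J$ is the largest integer with $n_1+\dots+n_J\le m$. Then

$$e^{2\tau(J-1)}\le m\le4Je^{2\tau J},\qquad \tau J\le\Lambda,\qquad J\tau^2\kappa^2\le\tfrac12. \tag{10}$$

In particular, $J=\tilde{\mathcal O}(1)$.

A *run* reads the dataset cyclically from a specified starting index and forms consecutive disjoint batches $B_1,\dots,B_J$ of sizes $n_1,\dots,n_J$. From a fixed $w_0\in\mathcal W$, it computes

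$$w_\ell=\Pi_{\mathcal W}(w_{\ell-1}-\tau g_\ell),\qquad g_\ell=\frac1{n_\ell}\sum_{i\in B_\ell}G_{f_i}(w_{\ell-1})+Z_\ell,$$

where $\Pi_{\mathcal W}$ is Euclidean projection.

- Algorithm (a) makes one run from each of the $n$ starting indices, with $Z_\ell=0$.
- Algorithm (b) makes $n$ runs from each starting index, with independent $Z_\ell\sim\mathcal N\big(0,\frac{1}{2dn_\ell}I_{2d}\big)$.

Let $B=C_0\Lambda^{3/2}$ for a sufficiently large absolute constant $C_0$, and let $R_\ell=2Be^{-\tau(\ell-1)}$. Write $\operatorname{cl}_\ell(c,w)$ for the projection of $w$ onto the ball with center $c$ and radius $R_\ell$. Both algorithms output $c_J$, where

$$c_0=w_0,\qquad c_\ell=\text{the average over all runs of }\operatorname{cl}_\ell(c_{\ell-1},w_\ell).$$

Each clipped point lies on the segment from $c_{\ell-1}$ to $w_\ell$, so $c_\ell\in\mathcal W$. Each run uses at most $m$ queries, which gives the stated query counts.

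### B.2 Accuracy

Fix an admissible distribution with saddle point $w^*$, and write $G=G_F$. This operator is $1$-strongly monotone, $\kappa$-Lipschitz and bounded by $\sqrt2$. In particular, $\mathcal W$ has diameter at most $2\sqrt2$.

Within a run, the examples in $B_\ell$ are independent of $w_{\ell-1}$. An average of $k$ independent centered vectors of norm at most $a$ exceeds $t$ in norm with probability at most $2e^{-kt^2/(2a^2)}$ (Pinelis, 1994). Combine this with Gaussian concentration and a union bound over at most $n^3$ steps. With probability at least $1-\delta$, every step of every run satisfies

$$\|g_\ell-G(w_{\ell-1})\|\le C\sqrt{\Lambda/n_\ell}, \tag{11}$$

where $C$ denotes an absolute constant. We work on this event.

The map $w\mapsto\Pi_{\mathcal W}(w-\tau G(w))$ fixes $w^*$ and has Lipschitz constant at most

$$\sqrt{1-2\tau+\tau^2\kappa^2}\le e^{-\tau+\tau^2\kappa^2/2}.$$

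By (10) and (11),

$$\|w_\ell-w^*\|\le Ce^{-\tau\ell}+C\tau\sqrt\Lambda\sum_{j\le\ell}e^{-\tau(\ell-j)}e^{-\tau(j-1)}\le Be^{-\tau\ell}.$$

By induction, no point is clipped. Indeed, if $c_{\ell-1}$ is the average of the points $w_{\ell-1}$, then every $w_\ell$ is within $R_\ell$ of it. Hence $c_J$ is the average of the final iterates.

For $w'\in\mathcal W$, strong convexity-concavity and the optimality condition for the projection give

$$F(x_J,y')-F(x',y_J)\le\langle G(w_J),w_J-w'\rangle-\tfrac12\|w_J-w'\|^2,$$

$$\big\langle g_J+(w_J-w_{J-1})/\tau,\ w_J-w'\big\rangle\le0.$$

Combining these and maximizing over $w'$ yields

$$\triangle^s(w_J)\le\tfrac12\Big\|G(w_J)-g_J-\frac{w_J-w_{J-1}}\tau\Big\|^2\le\tfrac12\Big((\kappa+\tau^{-1})R_J+C\sqrt{\Lambda/n_J}\Big)^2.$$

By (10), this is $\tilde{\mathcal O}(1/m)$. Convexity of $\triangle^s$ gives the same bound for $c_J$.

### B.3 Stability in Part (a)

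Let $S,S'\in\mathcal F^n$ be arbitrary neighboring datasets. Primes denote quantities computed from $S'$. Exactly a fraction $n_j/n$ of the runs read the replaced example in batch $j$.

Every batch operator $\bar G$ satisfies $\langle\bar G(w)-\bar G(w'),w-w'\rangle\ge-\sigma\|w-w'\|^2$. A common update therefore has Lipschitz constant at most

$$\sqrt{1+2\sigma\tau+\tau^2\kappa^2}\le e^{\sigma\tau+\tau^2\kappa^2/2}.$$

Consider a run that reads the replaced example in batch $j$. Its iterates on the two datasets agree before step $j$ and differ by at most $2\sqrt2\tau/n_j$ just after it. With $u=\tau(\ell-j)\ge0$, (10) and $\tau\le1/2$ give

$$\|w_\ell-w_\ell'\|\le\frac{2e^{\sigma u}}{n_j}. \tag{12}$$

This also holds for algorithm (b) when the noise is shared.

The map $\operatorname{cl}_\ell(c,w)$ is nonexpansive in $w$. It is also nonexpansive in $c$, because it equals $w-(I-\Pi)(w-c)$, where $\Pi$ is projection onto a ball centered at zero. Two clipped points with the same center differ by at most $2R_\ell$. Therefore

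$$\|c_\ell-c_\ell'\|\le\|c_{\ell-1}-c_{\ell-1}'\|+\frac2n\sum_{j\le\ell}\min\{e^{\sigma u},\,n_jR_\ell\}. \tag{13}$$

Since $n_j\le2e^{2\tau(j-1)}$, (10) gives $n_jR_\ell\le4B\sqrt m\,e^{-2u}$. A minimum is at most any weighted geometric mean, so

$$\min\{e^{\sigma u},\sqrt m\,e^{-2u}\}\le(e^{\sigma u})^{\frac2{2+\sigma}}(\sqrt m\,e^{-2u})^{\frac\sigma{2+\sigma}}=m^{\frac\sigma{4+2\sigma}}.$$

Summing (13) over $\ell$ gives

$$\|c_J-c_J'\|\le\frac{8BJ^2}{n}\,m^{\frac\sigma{4+2\sigma}},$$

which proves (a).

### B.4 Stability in Part (b)

For a fixed dataset, define deterministic centers by $\bar c_0=w_0$ and

$$\bar c_\ell=\text{the average over all runs of }\mathbb E\operatorname{cl}_\ell(\bar c_{\ell-1},w_\ell),$$

where the expectation is over the Gaussian noise. The $n^2$ runs are independent, and each point $\operatorname{cl}_\ell(\bar c_{\ell-1},w_\ell)$ lies within $R_\ell$ of $\bar c_{\ell-1}$. Nonexpansiveness in the center and a variance bound give

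$$\mathbb E\|c_\ell-\bar c_\ell\|\le\mathbb E\|c_{\ell-1}-\bar c_{\ell-1}\|+R_\ell/n.$$

Thus $\mathbb E\|c_J-\bar c_J\|\le2BJ/n$, and likewise on $S'$.

Consider again a run that reads the replaced example in batch $j$. Given the common iterate $w_{j-1}$, the vectors $g_j$ and $g_j'$ are Gaussian with covariance $I/(2dn_j)$. Their means differ by at most $2\sqrt2/n_j$. By Pinsker's inequality, their total variation distance is at most $2\sqrt{d/n_j}$.

All later steps apply the same Markov kernels, so the same bound holds for the laws of $w_\ell$ and $w_\ell'$. Combining it with (12), we obtain, for every fixed $c$,

$$\big\|\mathbb E\operatorname{cl}_\ell(c,w_\ell)-\mathbb E\operatorname{cl}_\ell(c,w_\ell')\big\|\le\frac2{n_j}\min\big\{e^{\sigma u},\,2R_\ell\sqrt{dn_j}\big\}.$$

Now $2R_\ell\sqrt{dn_j}\le6B\sqrt d\,e^{-u}$, and

$$\min\{e^{\sigma u},\sqrt d\,e^{-u}\}\le(e^{\sigma u})^{\frac1{1+\sigma}}(\sqrt d\,e^{-u})^{\frac\sigma{1+\sigma}}=d^{\frac\sigma{2+2\sigma}}.$$

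Summing as in (13) bounds $\|\bar c_J-\bar c_J'\|$ by $12BJ^2d^{\sigma/(2+2\sigma)}/n$. Adding the two sampling errors gives

$$\mathbb E\|c_J-c_J'\|\le\frac{16BJ^2}{n}\,d^{\frac\sigma{2+2\sigma}}.$$

This proves (b) and completes the proof of Theorem 2. $\square$
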